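\documentclass[12pt]{article}
\usepackage[margin=2.45cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumptions}{Assumptions}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cC}{\mathcal C}
\newcommand{\cT}{\mathcal T}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\supp}{supp}

\title{The exact Fokker--Planck cost of an ODE-SDE gap in score-based diffusion models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A diffusion model can be sampled with a stochastic differential equation (SDE) or an ordinary differential equation (ODE). Deveney et al.\ proposed to reconcile the two samplers by adding a log-Fokker--Planck residual to the score matching loss. We determine exactly what this penalty guarantees as the score matching error tends to zero. In every dimension $d\ge2$ and for every distribution $\nu$, we find in closed form the least residual at which the ODE can generate $\nu$ while the SDE generates the data. The formula is attained by an explicit construction, and the matching lower bound needs no uniform control of the model or its derivatives. For singular data, the unweighted penalty closes the gap if and only if the data give no mass to polar sets. In particular, for data on a manifold of codimension at least two, both losses can tend to zero while the ODE generates any prescribed distribution. The formula also shows that the forward marginals are an optimal collocation density, and that uniform collocation can be worse by a factor exponential in $d$.
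\end{abstract}

\section{Introduction}

A score-based diffusion model \cite{SSK21} learns the score of a noising process and generates samples by running either a reverse SDE or a probability flow ODE. With the exact score, both samplers return the data distribution. With a learned score they differ, and the score matching loss controls only the SDE \cite{SDME21,LZB22}.

Deveney, Stanczuk, Kreusser, Budd and Sch\"onlieb \cite{DSK23} attribute this gap to the failure of the learned log-density to solve its Fokker--Planck equation. Their Theorem 1 states that a mean squared residual below $\delta$ gives a gap below $C\delta$ in the Wasserstein distance $W_2$. They choose $W_2$ because it remains informative for data on submanifolds, and they train with the residual, sampled uniformly on a domain, as a penalty. However, the constant $C$ in their proof depends on derivatives of the network, which the training objective does not bound. It is therefore unclear what a small value of the objective guarantees.

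\textbf{Our contributions}: We answer this question exactly in the limit of vanishing score matching error. Theorem \ref{thm:cost} shows that the least residual at which the ODE can generate $\nu$ instead of the data density $p_0$ is
\[
4\int_{\R^d}\arccos^2\sqrt{\min\{1,\nu/p_0\}}\;\frac{p_0}{A}\,dx .
\]
Here $A$ is the ratio of the forward density to the collocation density, integrated along the exact probability flow. This identifies an optimal collocation density (Corollary \ref{cor:design}). For singular data, Theorem \ref{thm:polar} describes all distributions that the ODE can generate at vanishing cost. The penalty protects the part of the data where the Newtonian potential is finite, and the rest can be sent anywhere. For manifold data it therefore works in codimension one and fails in every higher codimension.

\subsection{Related work}

The closest work is \cite{DSK23}. Its bound and its uniform residual were carried over to conditional image models in \cite[Theorem 3.1]{CGD26}. Kullback--Leibler bounds for the ODE, in terms of higher order score errors or a score-Fokker--Planck residual, appear in \cite{LZB22,LTM23}. Total variation bounds under assumptions on derivatives of the learned score appear in \cite{HHL24,LWCC24}. These results give sufficient conditions for accuracy, whereas we obtain the exact threshold. Like the experiments of \cite{DSK23}, but unlike its theorem, we impose no lateral boundary condition. Our results thus describe the limits of that training objective. They do not contradict a bound whose constant depends on the network.

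It is known that a small score error alone does not control the ODE sampler, in total variation \cite[Theorem 3.1]{LDG24} or in Wasserstein distance \cite{Zho26}. The degeneration of the exact flow near a data manifold is studied in \cite{Con26}. These results do not involve the residual. For a Hamilton--Jacobi--Bellman equation, \cite{WLHW22} shows that an $L^s$ residual with $1\le s\le d/4$ need not control the solution. That result does not concern samplers, and in our examples the log-density converges uniformly.

We borrow several ideas. Our first step is an oscillatory perturbation, in the spirit of \cite{LDG24}. Its profile is a great circle in the spherical (Fisher--Rao) geometry of circle diffeomorphisms \cite{Len07,KLMP13}. Squeezing mass into a set of small capacity before moving it is the mechanism behind the vanishing geodesic distances in \cite{JM19}. Lemma \ref{lem:BG} is a version of an estimate of Boccardo and Gallou\"et \cite{BG89}. The capacity criterion in Theorem \ref{thm:polar} parallels the one for initial data of semilinear heat equations \cite{BP84}.

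\subsection{Outline}

Section \ref{sec:models} fixes the setting. Section \ref{sec:results} proves the formula and its consequences, and Section \ref{sec:examples} evaluates it for Gaussian and manifold data. The auxiliary lemmas are proved in the appendices.

\section{Score-based diffusion models}\label{sec:models}

\subsection{Assumptions and notation}

Let $p_t=p(\cdot,t)$ be the marginal densities of the forward SDE $dx_t=f(x_t,t)\,dt+g(t)\,dW_t$ on $[0,T]$, and let $u=\log p$. Convergence of measures means weak convergence.

\begin{assumptions}\label{ass}
We have $d\ge2$. The functions $f$, $g>0$ and $p>0$ are smooth on $\R^d\times[0,T]$, and $f$ and $\nabla u$ grow at most linearly in $x$. The set $\Omega$ is either $\R^d$ or a bounded domain with smooth boundary. The weight $w$ is smooth and positive on $\R^d\times[0,T]$.
\end{assumptions}

Both samplers are started from $p_T$, so none of the errors below is caused by the prior.

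\subsection{Particle dynamics}

The exact probability flow has velocity $v=f-\frac12g^2\nabla u$. Let $X_t(a)$ be its trajectory with $X_0(a)=a$. We call $\alpha(x,t)=X_t^{-1}(x)$ the \emph{label} of $(x,t)$. The substitution $x=X_t(a)$ turns $p_t(x)\,dx$ into $p_0(a)\,da$. The \emph{clock} of a trajectory is
\begin{equation}\label{eq:clock}
A(a)=\int_0^T\frac pw(X_t(a),t)\,dt
\end{equation}
if the trajectory stays in $\Omega$, and $A(a)=\infty$ otherwise. The Cauchy--Schwarz inequality along each trajectory gives
\begin{equation}\label{eq:CS}
\int_{\R^d}\frac{p_0}{A}\,da\le\frac1{T^2}\int_0^T\!\!\int_\Omega w\,dx\,dt .
\end{equation}

\subsection{Approximate particle dynamics and the residual}

A \emph{model} is a potential $u+h$, where $h$ is smooth, $\nabla h$ grows at most linearly and $h(\cdot,T)=0$. The growth constant may depend on $h$. As in \cite[Section 3.2]{DSK23}, the density $e^{u+h}$ need not be normalised. The ODE sampler runs the velocity $v_h=v-\frac12g^2\nabla h$ backwards from time $T$. The SDE sampler runs the reverse SDE with drift $f-g^2\nabla(u+h)$. Their laws at time $0$ are $p_h^{ODE}$ and $p_h^{SDE}$.

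The pointwise log-Fokker--Planck residual $q$ is defined by
\begin{equation}\label{eq:P}
\partial_tP+\nabla\cdot(fP)-\tfrac12g^2\Delta P=\partial_tP+\nabla\cdot(Pv_h)=qP,\qquad P=e^{u+h}.
\end{equation}
The score matching error and the penalty are
\[
J(h)=\int_0^T\!\!\int_{\R^d}g^2|\nabla h|^2p\,dx\,dt,\qquad R(h)=\int_0^T\!\!\int_\Omega q^2w\,dx\,dt .
\]
For bounded $\Omega$ and $w=1/(T|\Omega|)$, the penalty $R$ is the residual $\tilde R$ of \cite{DSK23}. Their objective is a positive combination of $J$ and $R$, up to an additive constant. By \cite[Theorem 1]{SDME21},
\begin{equation}\label{eq:KL}
D_{KL}(p_0\,\|\,p_h^{SDE})\le\tfrac12J(h).
\end{equation}
As $J\to0$, the ODE-SDE gap is therefore the discrepancy between $p_h^{ODE}$ and $p_0$.

\section{Theoretical results on the ODE-SDE gap}\label{sec:results}

\subsection{The cost of a prescribed gap}

Let $\nu$ be a probability measure whose absolutely continuous part has density $\nu_{ac}$. The function $m_\nu=(1-\nu_{ac}/p_0)_+$ is the local fraction of the data that is missing from $\nu$, and $\int m_\nu p_0=\mathrm{TV}(\nu,p_0)$. Define
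\begin{equation}\label{eq:cost}
\cC(\nu)=4\int_{\R^d}\frac{\arcsin^2\sqrt{m_\nu(a)}}{A(a)}\,p_0(a)\,da\in[0,\infty].
\end{equation}

\begin{theorem}\label{thm:cost}
Let Assumptions \ref{ass} hold and let $\nu$ be any probability measure on $\R^d$.
\begin{enumerate}
\item[(i)] There are $h_n\in C_c^\infty(\R^d\times(0,T))$ such that
\[
\|h_n\|_\infty\to0,\quad J(h_n)\to0,\quad p_{h_n}^{SDE}\to p_0,\quad p_{h_n}^{ODE}\to\nu,\quad \limsup_n R(h_n)\le\cC(\nu).
\]
\item[(ii)] Every sequence of models with $J(h_n)\to0$ and $p_{h_n}^{ODE}\to\nu$ satisfies $\liminf_nR(h_n)\ge\cC(\nu)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Steps I--III prove (i). They compress the mass to be moved into thin slabs, collapse it to finitely many points, and steer those points. Only the compression has a cost in the limit. Steps IV and V prove (ii) by showing that this cost cannot be avoided.

The substitution $dt'=\frac12g^2dt$, $w'=\frac12g^2w$ preserves $J$, $R$ and $A$, so we take $g^2=2$. Then
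\begin{equation}\label{eq:q}
q=\partial_th+(f-2\nabla u)\cdot\nabla h-|\nabla h|^2-\Delta h,
\end{equation}
and the label of a particle following $v_h$ evolves by
\begin{equation}\label{eq:label}
\dot\alpha=-D\alpha\,\nabla h .
\end{equation}

We make two reductions for (i), each followed by a diagonal argument. First, we may take $\Omega=\R^d$. Indeed, for bounded $\Omega$ choose smooth, positive, integrable weights $w_k\downarrow w\one_{\overline\Omega}$. Their penalties dominate $R$. Their clocks increase to $A$, except on trajectories that stay in $\overline\Omega$ and touch $\partial\Omega$. Such a trajectory touches at $t\in\{0,T\}$, or its label is a critical value of $\alpha|_{\partial\Omega\times(0,T)}$. These labels form a null set by Sard's theorem. The costs then converge by \eqref{eq:CS} and dominated convergence.

Second, we may assume that
\[
\nu=(1-m)p_0+\sigma,\qquad m=\sum_jm_j\one_{B_j},\qquad 0<m_j<1,
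\]
with finitely many disjoint balls $B_j$ and a finitely supported measure $\sigma\ge0$. To see this, restrict $m_\nu$ to a large ball, on which $p_0/A$ is bounded, and approximate it there in $L^1$. Then approximate the nonnegative measure $\nu-(1-m_\nu)p_0$ by a finitely supported measure of the required mass.

Fix a small $\eta>0$. We construct $h$ with $R(h)\le\cC(\nu)+C\eta$, such that $\|h\|_\infty$, $J(h)$ and the bounded Lipschitz distance from $p_h^{ODE}$ to $\nu$ are at most $C\eta$. Here $C$ is independent of $\eta$. Together with \eqref{eq:KL}, this proves (i).

\medskip\noindent\textbf{Step I: Compression.}
Choose balls $B_j'\Subset B_j$ such that $\bigcup_j(B_j\setminus B_j')$ has $p_0$-mass at most $\eta$. Let $\chi\in C_c^\infty(\bigcup_jB_j;[0,1])$ equal $1$ near each $\overline{B_j'}$. For $\varsigma\in C_c^\infty((0,T);[0,1])$ put
\[
\vartheta(a,t)=\chi(a)\,\frac{\int_t^T\varsigma(s)\,(p/w)(X_s(a),s)\,ds}{\int_0^T\varsigma(s)\,(p/w)(X_s(a),s)\,ds}.
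\]
Taking $\varsigma$ close enough to $1$ in $L^1(0,T)$, we have
\begin{equation}\label{eq:schedule}
\int_0^T(\partial_t\vartheta)^2\,\frac wp(X_t(a),t)\,dt\le\frac{1+\eta}{A(a)} .
\end{equation}
Fix $t_1>0$ with $\supp\varsigma\subset(t_1,T)$. Let $\iota\in(0,1)$ be a parameter, to be chosen in Step II.

For each $j$ we build a profile on the circle $\R/\mathbb Z$. Let $I_j=(-m_j/2,m_j/2)$. In $L^2(\R/\mathbb Z)$, the unit vector $(1-m_j)^{-1/2}\one_{I_j^c}$ makes the angle $\arcsin\sqrt{m_j}$ with the constant $1$. Approximate it by a smooth, even, positive unit vector $e_j$ with $\int_{I_j}e_j^2<\iota$, whose angle with $1$ is $\beta_j\le\arcsin\sqrt{m_j}+\eta$. For $0\le\vartheta\le1$ set
\[
s_\vartheta=\frac{\sin((1-\vartheta)\beta_j)+\sin(\vartheta\beta_j)\,e_j}{\sin\beta_j},\qquad \Gamma_\vartheta(\xi)=\int_0^\xi s_\vartheta^2 .
\]
The curve $s_\vartheta$ consists of positive unit vectors and has speed $\beta_j$. Thus the $\Gamma_\vartheta$ are circle diffeomorphisms, $\Gamma_0$ is the identity, and $|\Gamma_1(I_j)|<\iota$. The field $(\partial_\vartheta\Gamma_\vartheta)\circ\Gamma_\vartheta^{-1}$ is odd and periodic, so it is the $\xi$-derivative $H'$ of a smooth periodic function $H(\xi,\vartheta)$. Since $H''\circ\Gamma_\vartheta=2\partial_\vartheta s_\vartheta/s_\vartheta$,
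\begin{equation}\label{eq:sphere}
\int_0^1H''(\xi,\vartheta)^2\,d\xi=4\beta_j^2 .
\end{equation}

Let $\alpha_1$ be the first coordinate of $\alpha$. For $t\ge t_1$, define
\[
h=-\ell^2\,\frac{\partial_t\vartheta}{|\nabla\alpha_1|^2}\,H(\alpha_1/\ell,\vartheta)\qquad\text{where }\alpha\in B_j,
\]
and $h=0$ elsewhere. Here $\vartheta$ and $\partial_t\vartheta$ are evaluated at $(\alpha(x,t),t)$. As $\ell\to0$, the functions $h$, $\nabla h$ and $\partial_th$ are $O(\ell)$, and \eqref{eq:q} gives $q=\partial_t\vartheta\,H''+O(\ell)$. By periodic averaging, \eqref{eq:schedule} and \eqref{eq:sphere}, the contribution to $R$ tends to a limit of at most
\[
(1+\eta)\sum_j4\beta_j^2\int_{B_j}\frac{p_0}A\,da\le\cC(\nu)+C\eta .
\]

By \eqref{eq:label}, labels move by $O(\ell)$, and $\xi=\alpha_1/\ell$ satisfies $\dot\xi=\dot\vartheta\,H'(\xi,\vartheta)+O(\ell)$. Hence $\Gamma_\vartheta^{-1}(\xi)$ changes by $O(\ell)$ along each trajectory. Call a particle \emph{marked} if at time $T$ it has $\alpha\in B_j'$ and $\xi\in I_j$ for some $j$. At time $t_1$ its value of $\xi$ is within $O(\ell)$ of $\Gamma_1(I_j)$. For small $\ell$, the labels of the marked particles at time $t_1$ therefore form an open set $S\subset\bigcup_jB_j$ with $|S|\le C\iota$. The labels of the unmarked particles have a distribution within $C\eta$ of $(1-m)p_0$.

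\medskip\noindent\textbf{Step II: Collapse.}
The labels at time $t_1$ have a continuous positive density. By Vitali's covering theorem there are finitely many disjoint balls $B(a_i,r_i)\subset S$, each with radius at most $\iota$ and mass at most $\eta$, such that the balls $B(a_i,(1-\eta)r_i)$ contain all but $C\eta$ of the marked mass. Call the particles in these smaller balls \emph{captured}.

Let $t_2=t_1/2$. Fix a smooth nondecreasing function $\varsigma_2$ on $[t_2,t_1]$ that equals $0$ near $t_2$ and $1$ near $t_1$. Fix $\psi\in C_c^\infty(B(0,1))$ with $\psi(z)=|z|^2/2$ for $|z|\le1-\eta/2$. Choose $c_0>0$ with $D\alpha D\alpha^{\top}\ge c_0I$ wherever $\alpha\in\bigcup_jB_j$. For $\lambda\in(0,1)$ and $t\in[t_2,t_1]$, let $h$ be the sum over $i$ of the disjointly supported functions
\[
-c_0^{-1}\,r\dot r\,\psi(z),\qquad r(t)=r_i\big(\lambda+(1-\lambda)\varsigma_2(t)\big),\qquad z=\frac{\alpha-a_i}{r}.
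\]
While $|z|\le1-\eta/2$, equation \eqref{eq:label} gives $\dot z=(\dot r/r)(c_0^{-1}D\alpha D\alpha^\top-I)z$. So $|z|$ does not increase as $t$ decreases, and at time $t_2$ each captured label is within $\lambda r_i$ of its centre $a_i$.

The $i$th function has spatial support of volume at most $Cr^d$. It satisfies
\[
|h|+|\nabla h|+|\partial_th|\le C_\eta r_i,\qquad|\Delta h|\le C_\eta r_i/r,
\]
where $C_\eta$ is independent of $\iota$, $\ell$, $\lambda$ and the covering. As $d\ge2$, its contribution to $J+R$ is at most $C_\eta r_i^2\int r^{d-2}dt\le C_\eta r_i^d$. The total is at most $C_\eta|S|\le C_\eta\iota$. We choose $\iota$ with $C_\eta\iota\le\eta$, then $\ell$, then the covering. The labels of unmarked particles do not change in this step.

\medskip\noindent\textbf{Step III: Steering.}
Each ball has mass at most $\eta$. We can therefore choose distinct points $y_i$ such that placing the captured mass of the $i$th ball at $y_i$ gives a measure within $C\eta$ of $\sigma$. For $d\ge2$, the space of ordered configurations of distinct points in $\R^d$ is connected. So there are smooth paths $a_i(t)$ on $[0,t_2]$, distinct at each time and constant near both ends, with $a_i(t_2)=a_i$ and $a_i(0)=y_i$. Put $\gamma_i(t)=X_t(a_i(t))$.

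Let $\chi_k(x)=\chi_0(k^{-1}\log|x|)$, where $\chi_0$ is smooth, equals $1$ on $(-\infty,-2]$ and vanishes on $[-1,\infty)$. For $t\le t_2$ define
\[
h=\sum_i\chi_k(x-\gamma_i)\,\big(v(\gamma_i,t)-\dot\gamma_i\big)\cdot(x-\gamma_i).
\]
For large $k$ the supports are disjoint, and each $\gamma_i$ is a trajectory of $v_h$. As $k\to\infty$, the function $h$ and the volume of its support tend to zero, while $\nabla h$ and $\partial_th$ stay bounded. Moreover,
\[
\int|\Delta h|^2dx=O\Big(k^{-2}\int_{e^{-2k}}^{e^{-k}}r^{d-3}\,dr\Big)=O(1/k).
\]
So the contribution to $J+R$ tends to zero.

An unmarked particle keeps its label unless that label is within $O(e^{-k})$ of one of the curves $a_i([0,t_2])$. These curves are null sets. The unmarked labels have an absolutely continuous distribution that does not depend on $\lambda$. We can thus fix $k$ so that $\|h\|_\infty$, the cost of this step and the disturbed unmarked mass are all at most $\eta$. Finally, by continuous dependence on initial data, we choose $\lambda$ so small that every captured particle ends within $\eta$ of its target $y_i$.

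The three pieces of $h$ vanish near the ends of their time intervals, so they join smoothly. This proves (i).

\medskip\noindent\textbf{Step IV: Mass that leaves the exact flow must first be compressed.}
For (ii) we may assume that $R(h_n)$ is bounded. Let $B$ be a ball with closure in the open set $\{A<\infty\}$, and let $\cT=\{(x,t):\alpha(x,t)\in B\}$ be its tube. Disjoint balls have disjoint tubes. By Vitali's theorem it suffices to prove
\begin{equation}\label{eq:tube}
\liminf_n\iint_\cT q_n^2w\ge4\int_B\frac{\arcsin^2\sqrt{m_\nu}}A\,p_0\,da .
\end{equation}
Pass to a subsequence attaining this lower limit. Fix $\zeta_0\in C_c^\infty(B;[0,1])$ and put $\zeta=\zeta_0\circ\alpha$.

Along a further subsequence, Lemma \ref{lem:cutoff} provides $c\in H^1(0,T)$ with $c(T)=0$, and smooth functions $\Theta_n\ge0$ supported in $\supp\zeta$. With $\bar p=\zeta^2e^cp$ they satisfy
\begin{equation}\label{eq:Theta}
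\begin{gathered}
q_n\rightharpoonup c'\ \text{ in }L^2(\cT),\qquad \Theta_n(\cdot,T)\to\bar p(\cdot,T)\ \text{ in }L^1(\R^d),\\
|\Theta_n-\bar p|+\Theta_n|\nabla h_n|+|\partial_t\Theta_n+\nabla\cdot(\Theta_nv_{h_n})-\bar pq_n|\to0\ \text{ in }L^1(\cT).
\end{gathered}
\end{equation}
Here $\Theta_n$ is the model density $e^{u+h_n}$, cut off where the residual concentrates.

Let $Y_t^n(a)$ be the trajectory of $v_{h_n}$ with $Y^n_T(a)=X_T(a)$, and let $\rho_n(\cdot,t)$ be its density when $a\sim p_0$. Define
\[
y_n(a,t)=\frac{\Theta_n}{\rho_n}(Y_t^n(a),t),\qquad \eta_n=\|\Theta_n\nabla h_n\|_{L^1}^{1/2}+\frac1n,\qquad D_n=\{a:\min_ty_n(a,t)\le\eta_n\}.
\]
For $a\in D_n$, let $T_n(a)$ be the largest $t$ with $y_n(a,t)\le\eta_n$. Let $\phi_n$ be the indicator of
\[
\{(Y_t^n(a),t):a\in D_n,\ t>T_n(a)\}.
\]
It marks the particles that will be compressed later in the sampling run. Along a subsequence, $\one_{D_n}\rightharpoonup m_T$ and $\phi_n\rightharpoonup m$ weakly-$*$ in $L^\infty$, and $q_n(\phi_n-m)\rightharpoonup s$ in $L^2(\cT)$.

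Trajectories with $a\notin D_n$ stay in $\supp\zeta$ and have $\rho_n\le\Theta_n/\eta_n$. By \eqref{eq:label},
\[
\int_{D_n^c}|Y_0^n(a)-a|\,p_0\,da\le C\eta_n^{-1}\|\Theta_n\nabla h_n\|_{L^1}\to0 .
\]
It follows that $\nu\ge(1-m_T)p_0$, that is,
\begin{equation}\label{eq:mT}
m_T\ge m_\nu\quad\text{almost everywhere.}
\end{equation}

Along trajectories, $\rho_n\partial_ty_n=\partial_t\Theta_n+\nabla\cdot(\Theta_nv_{h_n})$. For smooth $\varphi$, integrate $\frac d{dt}[y_n\varphi(Y_t^n,t)]$ over $T_n(a)<t<T$, and then over $D_n$ against $p_0$. The boundary term at $T_n$ is $O(\eta_n)$. Pass to the limit using \eqref{eq:Theta} and $q_n\phi_n\rightharpoonup s+c'm$. In the coordinates $(a,t)$ of the exact flow, the result is
\[
\int\zeta_0^2p_0\,m_T\,\varphi(a,T)\,da=\iint\zeta_0^2p_0\big[m\,\partial_t(e^c\varphi)+s\,e^c\varphi\big]\,da\,dt .
\]
By density, $e^c\varphi$ may be any smooth function, with no restriction at $t=0$ or $t=T$. So for almost every $a$ with $\zeta_0(a)>0$, we have $m(a,\cdot)\in H^1(0,T)$ and
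\begin{equation}\label{eq:m}
\partial_tm=s,\qquad m(a,0)=0,\qquad m(a,T)=m_T(a).
\end{equation}

\medskip\noindent\textbf{Step V: The cost of compression.}
For every bounded function $\xi$ on $\cT$,
\[
q_n^2w\ge2\xi q_n(\phi_n-m)-\xi^2(\phi_n-m)^2/w .
\]
Since $\phi_n^2=\phi_n$, we have $(\phi_n-m)^2\rightharpoonup m(1-m)$. Take $\xi=\Lambda(\alpha)\,p/\sqrt{m(1-m)+\iota}$, where $\iota>0$ and $\Lambda\ge0$ is bounded and vanishes where $\zeta_0=0$. Integrate over $\cT$, let $n\to\infty$, use \eqref{eq:m}, and let $\iota\to0$. This gives
\[
\liminf_n\iint_\cT q_n^2w\ge\int\big(4\Lambda\arcsin\sqrt{m_T}-\Lambda^2A\big)\,p_0\,da .
\]
Choose $\Lambda=2A^{-1}\arcsin\sqrt{m_T}$ on $\{\zeta_0>0\}$ and apply \eqref{eq:mT}. Letting $\{\zeta_0>0\}$ exhaust $B$ proves \eqref{eq:tube}.
\end{proof}

\begin{remark}
The cost depends on which mass is removed and not on where it goes. Let $p_0$ have finite second moment, fix a ball $B$, and take $\nu=(1-\delta\one_B)p_0+\delta\,p_0(B)\,\delta_y$, where $\delta_y$ is the point mass at $y$. Then $\cC(\nu)\le C\delta$ for all $y$. Since $W_2$ is weakly lower semicontinuous, letting $|y|\to\infty$ shows that the $W_2$ gap is unbounded on every set $\{J+R<\delta\}$. For fixed $y$, at least half of the atom must come from a distance $c\delta^{1/d}$ or more, so $W_2(\nu,p_0)\ge c\delta^{1/2+1/d}$. For $d\ge3$, this excludes a network-independent linear rate even when no mass is sent far away.
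\end{remark}

\subsection{The optimal collocation density}

For $0<\tau<1$, let $\cC^*(\tau)=\inf\{\cC(\nu):\mathrm{TV}(\nu,p_0)\ge\tau\}$. By Theorem \ref{thm:cost}, this is the exact level below which the residual excludes a limiting gap of size $\tau$. A larger value means a more informative penalty.

\begin{corollary}\label{cor:design}
If $w$ is a probability density on $\Omega\times[0,T]$, then $\cC^*(\tau)\le4T^{-2}\arcsin^2\sqrt\tau$. Equality holds for $\Omega=\R^d$ and $w=p/T$, whatever the data and the dimension.
\end{corollary}

\begin{proof}
For the inequality, take $\nu=(1-\tau)p_0+\tau\delta_0$ and use \eqref{eq:CS}. If $\Omega=\R^d$ and $w=p/T$, then $A=T^2$. The function $m\mapsto\arcsin^2\sqrt m$ is increasing and convex, because its power series has nonnegative coefficients. Jensen's inequality gives equality.
\end{proof}

\subsection{The ODE-SDE gap for singular data}\label{sec:singular}

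Now let the data distribution be any compactly supported probability measure $\mu$. We use the forward SDE $dx_t=-x_t\,dt+dW_t$ from the experiments of \cite{DSK23}, and the unweighted penalty $\Omega=\R^d$, $w=1$. Up to a constant factor, it dominates the uniform penalty on each bounded domain. Training and sampling stop at a time $\varepsilon>0$. Assumptions \ref{ass} hold on $[\varepsilon,T]$, and we write $\cC_\varepsilon$ for the cost \eqref{eq:cost} on that interval.

Let $G(x)=|x|^{2-d}$ for $d\ge3$ and $G(x)=\log_+(1/|x|)$ for $d=2$. Put
\[
\Pi=\{x:G*\mu(x)=\infty\},\qquad\mu_{\rm reg}=\mu|_{\R^d\setminus\Pi}.
\]
A set is \emph{polar} if Brownian motion almost surely never hits it at a positive time. We recall three classical facts \cite{Lan72}. The set $\Pi$ is polar, measures of finite energy charge no polar set, and submanifolds of codimension at least two are polar. The restriction of $\mu$ to $\{G*\mu\le M\}$ has finite energy for each $M$. Hence $\mu_{\rm reg}$ is the largest part of $\mu$ that charges no polar set.

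\begin{theorem}\label{thm:polar}
Let $d\ge2$ and let $\nu$ be a probability measure. There are probability measures $\nu_\varepsilon\to\nu$ with $\cC_\varepsilon(\nu_\varepsilon)\to0$ as $\varepsilon\to0$ if and only if $\nu\ge\mu_{\rm reg}$. In that case there are models $h_\varepsilon$ on $[\varepsilon,T]$ with
\[
\|h_\varepsilon\|_\infty+J(h_\varepsilon)+R(h_\varepsilon)\to0,\qquad p^{SDE}_{h_\varepsilon}\to\mu,\qquad p^{ODE}_{h_\varepsilon}\to\nu .
\]
In particular, a vanishing cost forces $\nu=\mu$ exactly when $\mu$ charges no polar set. If $\mu$ is carried by a polar set, then every $\nu$ occurs.
\end{theorem}

\begin{proof}
Let $(X_t)_{0<t\le T}$ be the exact trajectory with $X_T\sim p_T$, and let $A_\varepsilon=\int_\varepsilon^Tp_t(X_t)\,dt$. By Lemma \ref{lem:clock}, $X_t$ converges to some $X_0\sim\mu$ as $t\to0$, and $\mu_{\rm reg}=\Prob(X_0\in\cdot\,,\,A_0<\infty)$.

Suppose that $\nu_\varepsilon\to\nu$ and $\cC_\varepsilon(\nu_\varepsilon)\to0$. Let $m_\varepsilon$ be the fraction of $p_\varepsilon$ missing from $\nu_\varepsilon$. Since $\cC_\varepsilon(\nu_\varepsilon)\ge4\E[m_\varepsilon(X_\varepsilon)/A_0]$, we have $m_\varepsilon(X_\varepsilon)\to0$ in probability on $\{A_0<\infty\}$. Passing to the limit in $\nu_\varepsilon\ge(1-m_\varepsilon)p_\varepsilon$ gives $\nu\ge\mu_{\rm reg}$.

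Conversely, write $\nu=\mu_{\rm reg}+\Prob(A_0=\infty)\,\sigma$ with $\sigma$ a probability measure. Let $N_\varepsilon\to\infty$ so slowly that $E_\varepsilon=\{A_\varepsilon\ge N_\varepsilon\}$ differs from $\{A_0=\infty\}$ by an event of vanishing probability. Then
\[
\nu_\varepsilon=\Prob(X_\varepsilon\in\cdot\,,\,E_\varepsilon^c)+\Prob(E_\varepsilon)\,\sigma\to\nu .
\]
The event $E_\varepsilon$ is determined by $X_\varepsilon$, so $m_\varepsilon(X_\varepsilon)\le\one_{E_\varepsilon}$ and $\cC_\varepsilon(\nu_\varepsilon)\le\pi^2/N_\varepsilon$. Theorem \ref{thm:cost}(i) supplies the models.
\end{proof}

\section{Explicit examples}\label{sec:examples}

We keep the forward SDE of Section \ref{sec:singular}.

\medskip\noindent\textbf{Gaussian data.}
Let $p_0=N(0,I/2)$, so that $p_t=p_0$ and $v=0$. For the uniform penalty of \cite{DSK23} we have $A=T^2|\Omega|\,p_0$ on $\Omega$, and so
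\[
\cC(\nu)=\frac4{T^2|\Omega|}\int_\Omega\arcsin^2\sqrt{m_\nu}\,dx .
\]
Let $\Omega$ be the centred ball of radius $2\sqrt d$. The ball of radius $\sqrt d$ contains all but an exponentially small fraction of the data. Sending all of its mass to an arbitrary point costs exactly $\pi^2T^{-2}2^{-d}$. With the collocation density $p/T$, the same error costs $\pi^2T^{-2}(1-o(1))$ as $d\to\infty$.

\medskip\noindent\textbf{Manifold data.}
Let $\mu$ have a bounded density on a compact smooth submanifold $\mathcal M$ of codimension $k$, and use the penalty of Section \ref{sec:singular}. For fixed $0<\tau<1$, as $\varepsilon\to0$,
\[
\cC_\varepsilon^*(\tau)\asymp
\begin{cases}
1,&k=1,\\
1/\log(1/\varepsilon),&k=2,\\
\varepsilon^{k/2-1},&k\ge3.
\end{cases}
\]
To prove this, put $L_\varepsilon=\int_\varepsilon^Tt^{-k/2}dt$. We have $p_t\le Ct^{-k/2}$, so $A_\varepsilon\le CL_\varepsilon$ and $\cC^*_\varepsilon(\tau)\ge4\tau/(CL_\varepsilon)$.

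For the reverse bound, choose $K$ so that, for each $t$, the point $X_t$ is within $K\sqrt t$ of $e^{-t}\mathcal M$ with probability at least $1-(1-\tau)/4$. This neighbourhood has volume at most $C_Kt^{k/2}$. So for small $c>0$ we have $\Prob(p_t(X_t)<ct^{-k/2})\le(1-\tau)/2$ for all $t$. Integrating against $t^{-k/2}dt$ and using Markov's inequality gives $\Prob(A_\varepsilon\ge cL_\varepsilon/2)\ge\tau$. Moving these trajectories to a single point costs at most $2\pi^2/(cL_\varepsilon)$.

\section{Conclusions}

In the limit of vanishing score matching error, formula \eqref{eq:cost} is the best guarantee that a squared log-Fokker--Planck residual can give for the limiting law of the ODE sampler. Uniform collocation gives a nontrivial guarantee for data with bounded density. The guarantee can weaken exponentially with the dimension, and it disappears on manifolds of codimension at least two. Collocation on the forward marginals removes both effects, and samples from these marginals are already drawn for score matching.

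The results have two limitations. The construction uses smooth potentials with large second derivatives, so it does not show that a given architecture or optimiser will find them. The lower bounds let the score error vanish at a fixed stopping time. The exact trade-off at a fixed positive score error remains open.

\appendix

\section{Cutting off the model density}

We take $g^2=2$. The difficulty is that neither loss bounds $e^{h_n}$. We first record a local gradient estimate.

\begin{lemma}\label{lem:BG}
Let $\Xi\ge0$ be smooth on $\R^d\times[t_0,t_1]$, where $t_1-t_0\le8r^2$. Suppose that $\Xi$ vanishes at $t=t_1$ and outside a spatial ball of radius $2r$. If $\partial_t\Xi-\Delta\Xi=S+\nabla\cdot\mathbf F$ with $|S|\le H$ and $|\mathbf F|^2\le\Xi H$, then $\|\nabla\Xi\|_{L^1}\le C_d\,r\,\|H\|_{L^1}$.
\end{lemma}

\begin{proof}
By scaling, take $r=1$ and $\|H\|_{L^1}=1$. Integrating backwards from $t_1$ gives $\int\Xi\,dx\le1$ at all times. Test the equation with $\beta(\Xi)=1-(1+\Xi)^{-1/d}$, whose primitive lies between $0$ and $\Xi$. Since $\beta'(\Xi)|\mathbf F|^2\le H$, Young's inequality gives $\iint\beta'(\Xi)|\nabla\Xi|^2\le5$. The H\"older and Sobolev inequalities give $\int\Xi^{1+1/d}dx\le C\int|\nabla\Xi|\,dx$. By Cauchy--Schwarz on the supporting cylinder,
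\[
\|\nabla\Xi\|_{L^1}^2\le5d\iint(1+\Xi)^{1+1/d}\le C(1+\|\nabla\Xi\|_{L^1}).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:cutoff}
Let $B=B(a_0,r_0)$, $\cT$ and $\zeta$ be as in Step IV of the proof of Theorem \ref{thm:cost}. If $J(h_n)\to0$ and $q_n$ is bounded in $L^2(\cT)$, then along a subsequence there are $c$ and $\Theta_n$ as in \eqref{eq:Theta}.
\end{lemma}

\begin{proof}
Constants are independent of $n$, and we often omit this index.

\medskip\noindent\textbf{Step I: The excess density.}
Let $\xi(x,t)=\xi_0(x-X_t(a_0))$, where $\xi_0$ is a smooth probability density chosen so that $\supp\xi\subset\cT$. Put $c_n(t)=\int h_n\xi\,dx$, so that $c_n(T)=0$. We have $\nabla h_n\to0$ in $L^2$ on bounded sets. Integration by parts in \eqref{eq:q} therefore gives $c_n'-\int q_n\xi\,dx\to0$ in $L^1(0,T)$. Along a subsequence, $c_n$ converges uniformly to some $c\in H^1(0,T)$. The Poincar\'e inequality gives $h_n\to c$ in $L^2(\cT)$, and then \eqref{eq:q} gives $q_n\rightharpoonup c'$.

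Fix $s_0>\max e^c$. Let $\Psi\ge0$ be smooth and convex, with $\Psi=0$ on $[0,s_0]$ and $\Psi(s)=s-2s_0$ for $s\ge3s_0$. Put $P=pe^h$ and $Z=p\Psi(e^h)$. Then $Z(\cdot,T)=0$, and on $\cT$
\begin{equation}\label{eq:split}
0\le P-Z\le C,\qquad P|\nabla h|\le|\nabla Z|+C(Z+|\nabla h|).
\end{equation}
By \eqref{eq:P} and the chain rule,
\begin{equation}\label{eq:Z}
\partial_tZ-\Delta Z+\nabla\cdot(fZ)=qZ+E,\qquad E=pq\,(e^h\Psi'-\Psi)-p\,\Psi''e^{2h}|\nabla h|^2,
\end{equation}
where $\Psi$ and its derivatives are evaluated at $e^h$. We have $|E|\le C(|q|\one_{\{e^h>s_0\}}+|\nabla h|^2)$, so $E\to0$ in $L^1(\cT)$.

\medskip\noindent\textbf{Step II: Potentials of the residual.}
Choose $0\le F\in C_c^\infty(\R^{d+1})$, supported in a fixed bounded set, with $F\ge1+|q|$ on $\cT$ and $\|F\|_{L^2}\le C$. For $z=(x,t)$ let $\|z\|=(|x|^4+t^2)^{1/4}$, and let $Q_r(z)$ denote the balls of this metric. Let $\mathcal I_j$ be convolution with $\|z\|^{j-d-2}$. Define the smooth functions
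\[
U=\mathcal I_3(F^2),\qquad W=\mathcal I_2(F^2),\qquad V=\mathcal I_1(F^2).
\]
Differentiation of the kernel and Cauchy--Schwarz give
\begin{equation}\label{eq:UWV}
|\nabla U|\le CW,\qquad|\partial_tU|+|\Delta U|\le CV,\qquad W^2\le UV .
\end{equation}
On $\cT$ we also have $1\le CU$, $U\le CW$ and $W\le CV$. The kernels $\|z\|^{-d-1}$ on $\R^{d+1}$ and $|x|^{1-d}$ on $\R^d$ are locally integrable, so
\begin{equation}\label{eq:mass}
\iint_\cT V+\int_{X_T(B)}U(x,T)\,dx\le C .
\end{equation}
Cauchy--Schwarz gives $\mathcal I_2F\le CU^{1/2}$. The convolution of $\|z\|^{-d}$ with $\|z\|^{-d-1}$ converges for $z\ne0$ because $d\ge2$, and by homogeneity it is at most $C\|z\|^{1-d}$. Thus
\begin{equation}\label{eq:compose}
\mathcal I_2F+\mathcal I_2V\le C(1+U).
\end{equation}
For $M\ge1$ let $\gamma_M=\gamma(U/M)$, where $\gamma:\R\to[0,1]$ is smooth, equals $1$ on $(-\infty,1]$ and vanishes on $[2,\infty)$. By \eqref{eq:UWV},
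\begin{equation}\label{eq:gamma}
|\nabla\gamma_M|\le CW/M,\qquad|\partial_t\gamma_M|+|\Delta\gamma_M|+|\nabla\gamma_M|^2\le CV/M .
\end{equation}

\medskip\noindent\textbf{Step III: The excess vanishes where $U$ is bounded.}
We claim that, for every compact $K\subset\cT$ and every $M$,
\begin{equation}\label{eq:excess}
\iint_{K\cap\{U\le M\}}Z(F+V)\to0 .
\end{equation}
Note that $\cT$ includes the times $0$ and $T$. Let $\kappa=2+\frac14\sup_\cT|f|^2$ and
\[
\psi(\cdot,t)=\int_t^Te^{(s-t)\Delta}(\kappa F+V)(\cdot,s)\,ds .
\]
Then $-\partial_t\psi-\Delta\psi=\kappa F+V$. The heat kernel is at most $C\|z\|^{-d}$, so \eqref{eq:compose} gives $0\le\psi\le C(1+U)$.

Let $\varrho=e^{C_1(t-T)}(1-|\alpha-a_0|^2/r_0^2)_+^3$. The gradient of $|\alpha-a_0|^2$ does not vanish on the lateral boundary of $\cT$, so $\partial_t\varrho+\Delta\varrho\ge0$ for large $C_1$. The function $\Phi(s)=(e^s-1)_+^3$ is $C^2$ and satisfies $\Phi''\ge\Phi'\ge\Phi\ge0$. For $L>0$, put $\omega=L\varrho-\psi$ and $\chi=\Phi(\omega)$. Then $\chi$ vanishes outside $\cT$, we have $\chi\le\Phi(L)$, and
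\[
(\partial_t+\Delta+f\cdot\nabla)\chi\ge\Phi'(\omega)\big(\kappa F+V+f\cdot\nabla\omega+|\nabla\omega|^2\big)\ge\chi\,(2F+V).
\]
Test \eqref{eq:Z} with $\chi$. Using $|q|\le F$, $Z(\cdot,T)=0$ and $Z(\cdot,0)\ge0$, we obtain
\[
\iint\chi Z(F+V)\le\Phi(L)\,\|E\|_{L^1(\cT)}\to0 .
\]
For some $L$ independent of $n$, we have $\chi\ge1$ on $K\cap\{U\le M\}$. This proves \eqref{eq:excess}.

\medskip\noindent\textbf{Step IV: The gradient of the excess.}
We next claim that
\begin{equation}\label{eq:gradexcess}
\iint_{K\cap\{U\le M\}}|\nabla Z|\,W\to0 .
\end{equation}
Let $\zeta_1$ be a smooth cutoff, compactly supported in $\cT$ and equal to $1$ near $K$. Put $K'=\supp\zeta_1\cap\{U\le2M\}$. Given $z$ and $r>0$, let $\phi$ be a parabolically rescaled cutoff, equal to $1$ on $Q_r(z)$ and supported in $Q_{2r}(z)$. Now set $\chi=\phi\,\zeta_1\gamma_M$. By \eqref{eq:Z}, the function $\Xi=\chi^2Z$ solves the equation of Lemma \ref{lem:BG} with
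\[
S=Z(\partial_t+\Delta+f\cdot\nabla)\chi^2+\chi^2(qZ+E),\qquad\mathbf F=-\chi Z(4\nabla\chi+f\chi).
\]
It vanishes at the upper end of the time interval of $Q_{2r}(z)\cap\{0\le t\le T\}$, since either $\phi$ or $Z$ vanishes there. Lemma \ref{lem:BG} and \eqref{eq:gamma} give
\[
\iint_{Q_r(z)\cap K\cap\{U\le M\}}|\nabla Z|\le C\iint_{Q_{2r}(z)\cap K'}\Big(\frac Zr+r\big(Z(F+V)+|E|\big)\Big).
\]
Integrate against $r^{-d-1}dr\,F(z)^2dz$ over $r>0$ and $z\in\R^{d+1}$. By Tonelli's theorem,
\[
\iint_{K\cap\{U\le M\}}|\nabla Z|\,W\le C\iint_{K'}\Big(ZV+U\big(Z(F+V)+|E|\big)\Big).
\]
Since $U\le2M$ on $K'$, the right side tends to zero by \eqref{eq:excess} and Step I.

\medskip\noindent\textbf{Step V: Conclusion.}
Finally set $\chi=(\zeta\gamma_M)^2$ and $\Theta=\chi P$. By \eqref{eq:P},
\[
\partial_t\Theta+\nabla\cdot(\Theta v_h)-\bar pq=(\Theta-\bar p)q+P(\partial_t\chi+v\cdot\nabla\chi)-P\nabla h\cdot\nabla\chi .
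\]
As $\zeta$ is constant along the exact flow, \eqref{eq:gamma} gives
\[
|\partial_t\chi+v\cdot\nabla\chi|\le CV/M,\qquad\chi+|\nabla\chi|\le C\min\{W,V^{1/2}\}.
\]
Split $P$ and $P\nabla h$ using \eqref{eq:split}. For fixed $M$, all terms containing $Z$ or $\nabla Z$ tend to zero in $L^1$, by \eqref{eq:excess} and \eqref{eq:gradexcess}. The remaining terms containing $\nabla h$ tend to zero by Cauchy--Schwarz and \eqref{eq:mass}. The term $(P-Z)(\partial_t\chi+v\cdot\nabla\chi)$ has $L^1$ norm at most $C/M$.

The function $P-Z$ is bounded and tends to $pe^c$ in measure. Also $|\cT\cap\{U>M\}|\le C/M$ by \eqref{eq:mass}. Hence
\[
\limsup_n\|\chi(P-Z)-\bar p\|_{L^2(\cT)}\le CM^{-1/2},
\]
which controls what is left of $\Theta-\bar p$ and $(\Theta-\bar p)q$. At time $T$ we have $P=p$, so \eqref{eq:mass} gives $\|\Theta(\cdot,T)-\bar p(\cdot,T)\|_{L^1}\le C/M$. Every $L^1$ error in \eqref{eq:Theta} thus has upper limit at most $CM^{-1/2}$. Letting $M=M_n\to\infty$ slowly enough completes the proof.
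\end{proof}

\section{The clock and the Newtonian potential}

\begin{lemma}\label{lem:clock}
In the setting of Section \ref{sec:singular}, the exact trajectory with $X_T\sim p_T$ converges almost surely to some $X_0\sim\mu$ as $t\to0$. Almost surely, $A_0=\infty$ if and only if $X_0\in\Pi$.
\end{lemma}

\begin{proof}
The change of variables $(x,t)\mapsto(e^tx,(e^{2t}-1)/2)$ maps the probability flow to that of Brownian motion and changes the clock by bounded factors. Only small times matter, so we take $p_t=\mu*N(0,tI)$ and $T=1$. For independent $Y\sim\mu$ and $\xi\sim N(0,I)$,
\begin{equation}\label{eq:tweedie}
v(x,t)=\frac1{2\sqrt t}\,\E\big[\xi\mid Y+\sqrt t\,\xi=x\big].
\end{equation}
Thus $\E\int_0^t|\dot X_s|\,ds\le C\sqrt t$, which proves the first assertion.

Write $\langle z\rangle=(1+|z|^2)^{1/2}$. For $0<\kappa\le1\le N$, define
\begin{gather*}
b_t(x)=t^{-d/2}\int e^{-\kappa\langle(x-y)/\sqrt t\rangle}d\mu(y),\qquad U_t=\int_t^1b_s\,ds,\\
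\gamma_t=\frac N{N+U_t},\qquad\omega_t=\partial_t\gamma_t=\frac{Nb_t}{(N+U_t)^2}.
\end{gather*}
The kernel defining $U_0$ is comparable to $G$ near the origin and bounded elsewhere, so $\Pi=\{U_0=\infty\}$. We have $p_t\le Cb_t$, and $\int_0^1\omega_t\,dt\le1$ pointwise. The functions $\log\gamma_t$ and $\log\omega_t$ are Lipschitz in $x$ with constant $3\kappa/\sqrt t$.

For $t\le s$, this Lipschitz bound and \eqref{eq:tweedie} give
\[
\E\big[\omega_s(X_t)(1+\sqrt t\,|\dot X_t|)\big]\le\E\big[\omega_s(Y)e^{3|\xi|}(1+|\xi|)\big]\le C_d\int\omega_s\,d\mu .
\]
Also $|\nabla\gamma_t|\le3\kappa\int_t^1s^{-1/2}\omega_s\,ds$. Integration in time yields
\begin{equation}\label{eq:variation}
\E\int_0^1\omega_t(X_t)\,dt\le C_d,\qquad\E\int_0^1|\nabla\gamma_t(X_t)|\,|\dot X_t|\,dt\le6C_d\,\kappa .
\end{equation}
So $\gamma_t(X_t)$ almost surely has a limit $\gamma_*$ as $t\to0$. The quantity $|\log\gamma_t(X_t)-\log\gamma_t(X_0)|$ is at most $3|X_t-X_0|/\sqrt t$, which has bounded expectation. By Fatou's lemma its lower limit is almost surely finite. Hence, almost surely, $\gamma_*=0$ if and only if $X_0\in\Pi$.

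If $\gamma_*>0$, then $U_t(X_t)$ is bounded. So $p_t(X_t)$ is at most a random multiple of $\omega_t(X_t)$, and \eqref{eq:variation} gives $A_0<\infty$.

For the converse we first show that
\begin{equation}\label{eq:omega}
\int_0^1\!\!\int\omega_t^2\,dx\,dt\le C_\kappa/N .
\end{equation}
Fix $y$ and $z$, and let $\lambda=\langle z\rangle$. For $t\le\lambda^{-2}$ we have $b_t\le\lambda^db_{\lambda^2t}$ and $U_t\ge U_{\lambda^2t}$. Therefore
\[
\omega_t(y+\sqrt t\,z)\le\lambda^d\omega_{\lambda^2t}(y+\sqrt t\,z)\le e^3\lambda^d\omega_{\lambda^2t}(y).
\]
For $t\ge\lambda^{-2}$ we have $\omega_t\le\lambda^d$. So $\int_0^1\omega_t(y+\sqrt t\,z)\,dt\le C\langle z\rangle^d$. Integrating against $e^{-\kappa\langle z\rangle}dz\,d\mu(y)$ gives $\iint\omega_tb_t\le C_\kappa$. Since $\omega_t\le b_t/N$, this proves \eqref{eq:omega}.

Let $D=\{X_0\in\Pi,\ A_0\le M\}$, and let $\sigma_t\le p_t$ be the density of $\Prob(X_t\in\cdot\,,\,D)$. Then $\iint\sigma_t^2\le\iint\sigma_tp_t=\E[A_0\one_D]\le M$. On $D$, the function $\gamma_t(X_t)$ passes from $0$ to $1$ as $t$ runs through $(0,1]$. By \eqref{eq:variation} and \eqref{eq:omega},
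\[
\Prob(D)\le\iint\sigma_t\omega_t+6C_d\,\kappa\le\sqrt{MC_\kappa/N}+6C_d\,\kappa .
\]
Let $N\to\infty$ and then $\kappa\to0$. This gives $\Prob(D)=0$ for every $M$.
\end{proof}

\end{document}
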